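# Exact Breakdown Thresholds for Inference of GLS Order in Seemingly Unrelated Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a seemingly unrelated regression model, generalized least squares (GLS) can be arbitrarily more precise than separate regressions. We ask how many outliers are compatible with estimates and standard errors that keep this precision up to a factor bounded in probability, uniformly over the unknown covariance matrix. The model has $m$ equations with normal errors, $q$ regressors common to all equations, and $p_j$ regressors specific to equation $j$. The specific regressors have a joint density. We prove that, for their coefficients, GLS with known covariance and $k+q$ clean observations can be matched from $n$ observations containing $t$ outliers if and only if

$$n-q-2t>\max_T\frac{p(T)}{\lceil p(T)/k\rceil}+m-\lceil p/k\rceil .$$

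Here $T$ ranges over nonempty sets of equations, $p(T)=\sum_{j\in T}p_j$, $p=\sum_jp_j$ and $\max_jp_j\le k\le n-q$. For $k\ge p$, suitably tuned S- and MM-estimators attain this threshold. For every $k$ it is attained by a modified S-estimator, which can be used at sample sizes where the usual one does not exist. The bounded factors depend on the dimensions and the design and are not quantified.

KEYWORDS: Breakdown point; Generalized least squares; Matroid union; S-estimator

## 1. INTRODUCTION

Regression equations with correlated errors are usually fitted jointly, following Zellner (1962). We write such a seemingly unrelated regression (SUR) model as

$$y_j=Z\alpha_j+X_j\beta_j+\varepsilon_j,\qquad j=1,\ldots,m. \tag{1}$$

The $n\times q$ matrix $Z$ contains the regressors shared by all equations, such as an intercept. The $n\times p_j$ matrix $X_j$ contains those specific to equation $j$. The rows of $\mathcal E=(\varepsilon_1,\ldots,\varepsilon_m)$ are independent with covariance matrix $\Sigma$. The benefit of a joint fit lies mainly in the $\beta_j$. As $\Sigma$ approaches a singular matrix, their GLS standard errors can tend to zero while those of separate least squares fits stay fixed.

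Bilodeau and Duchesne (2000) proposed S-estimators for this model. Peremans and Van Aelst (2018) added MM-estimators and bootstrap inference, combining an asymptotic breakdown point of 50% with high efficiency. In their analysis of the Grunfeld data, however, the classical and robust covariance estimates for all ten companies are singular, and only three companies are retained. This raises two questions. How much robustness can be combined with the GLS gain at a given sample size? Can another estimator do better when there are many equations?

Earlier results address parts of these questions. Without outliers, Kurata and Kariya (1996) bound the covariance of Zellner's unrestricted estimator by a multiple of the GLS covariance that is free of $\Sigma$. That estimator needs at least $q+p+m$ observations. Kudraszow and Maronna (2011), Lopuhaä et al. (2022) and Lopuhaä (2025) give lower bounds on breakdown points of S- and MM-estimators. These depend on the number of observations on a hyperplane and are void when all observations lie on one. Upper bounds are obtained from equivariance (Davies, 1987; Davies and Gather, 2005; Müller, 2013). Model (1) is not invariant under mixing of the responses, so the affine bounds for multivariate regression do not apply to it. Stefanski (1991) showed that high breakdown can conflict with finite-sample efficiency in a single equation.

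We give a necessary and sufficient condition on the sample size and the number of outliers. Its necessity holds for all procedures and uses no equivariance. Section 2 describes the estimators. Section 3 states the threshold, and Section 4 examines its dependence on $n$. Section 5 returns to the Grunfeld data and Section 6 concludes. The proofs are in the appendix.

## 2. ROBUST ESTIMATORS FOR THE SUR MODEL

We assume the following throughout.

(C1) $Z$ is fixed and any $q$ of its rows are linearly independent. The $n\times p$ matrix $X=(X_1,\ldots,X_m)$ has a Lebesgue density, and every $p_j\ge1$.

(C2) $\mathcal E=U\Sigma^{1/2}$, where $\Sigma$ is positive definite and $U$ has independent standard normal entries and is independent of $X$.

A *$t$-contamination* replaces at most $t$ rows of the data. The replacement may be random and may depend on the clean data and the parameters. We call a random quantity *uniformly bounded* if its probability of exceeding $L$ tends to zero as $L\to\infty$, uniformly over $(\alpha,\beta,\Sigma)$ and all $t$-contaminations. The dimensions, $Z$ and the law of $X$ are held fixed.

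### 2.1 The benchmark

Let $k$ be an integer with $\max_jp_j\le k\le n-q$. Take the first $k+q$ clean rows and project out $Z$, which turns $X_j$ into a $k\times p_j$ matrix $\bar X_j$. With $\bar X={\rm bdiag}(\bar X_1,\ldots,\bar X_m)$, the GLS estimator of $\beta$ from these rows has conditional covariance

$$V=\big(\bar X^\top(\Sigma^{-1}\otimes I_k)\bar X\big)^{-1}.$$

Let $s_{lj}^2$ be the diagonal element of $V$ that belongs to $\beta_{lj}$, the $l$th coefficient of $\beta_j$. The choice $k=n-q$ gives GLS on the full clean sample.

**Definition 1.** Estimates $\hat\beta_{lj}$ with standard errors $\hat s_{lj}>0$ *match GLS of size $k$ under $t$ outliers* if, for all $l$ and $j$, both $|\hat\beta_{lj}-\beta_{lj}|/\hat s_{lj}$ and $\hat s_{lj}/s_{lj}$ are uniformly bounded.

For every confidence level there is then a constant $L$ such that the intervals $\hat\beta_{lj}\pm L\hat s_{lj}$ attain that level under every $t$-contamination. Their length has the order of the GLS standard error for every $\Sigma$. As with the usual breakdown point, only boundedness is required. Randomized procedures, such as the bootstrap, are allowed.

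### 2.2 S- and MM-estimators

Let $\rho_0$ be continuous and nondecreasing, with $\rho_0(0)=0$, $\rho_0<1$ on $[0,c_0)$ and $\rho_0=1$ on $[c_0,\infty)$. Let $e_i$ be the $i$th residual vector and put $\|e\|_C^2=e^\top C^{-1}e$. The S-estimator minimizes $|C|$ over the coefficients and positive definite $C$, subject to

$$\sum_{i=1}^n\rho_0(\|e_i\|_C)\le n\delta .$$

The MM-estimator keeps this determinant and minimizes $\sum_i\rho_1(\|e_i\|_C)$, where $\rho_1\le\rho_0$ is a function of the same type.

**Proposition 1.** *If $t<n\delta$ and $n-\lfloor n\delta\rfloor-t\ge q+p+m$, then the S- and MM-estimators, with $\hat s_{lj}^2=1/(\hat C^{-1})_{jj}$, match GLS of every size under $t$ outliers. If $n<q+p+m$, then for clean data the infimum of $|C|$ is almost surely zero, so these estimators do not exist.*

### 2.3 A modified S-estimator

The determinant vanishes as soon as the residuals satisfy one linear relation, and such a relation can be produced by overfitting. We replace it by a criterion that discounts these relations.

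Call $\nu>\max_jp_j$ *admissible* if $p(T)/\nu$ is not an integer for any nonempty $T\subset\{1,\ldots,m\}$. Put $a_j=p_j/\nu$ and

$$F(C,D)=\frac{|C+D|}{\prod_jd_j^{a_j}},\qquad \varphi(C)=\min_DF(C,D),$$

where $D={\rm diag}(d_1,\ldots,d_m)$ has positive entries. Lemma 1 shows that there is a unique minimizer $D(C)$, with entries $d_j(C)$.

**Definition 2.** Consider the infimum of $\varphi(C)$ over all coefficients and positive definite $C$ with

$$\sum_{i=1}^n\rho_0(\|e_i\|_C)<t+1. \tag{2}$$

The *modified S-estimator* is any measurable choice $(\hat\alpha,\hat\beta,\hat C)$ that satisfies (2) and comes within a factor 2 of this infimum. Its standard errors are $\hat s_{lj}=d_j(\hat C)^{1/2}$.

When the infimum is positive, one may take the first such point in an enumeration of the rational points.

The function $\varphi$ is a capacity of the polynomial $|C+D|$ in the sense of Gurvits (2008). The equations for $D(C)$ are of the scaling type studied by Barthe (1998) and Forster (2002). Boudt et al. (2020) also minimize a regularized determinant, but with a prescribed target matrix. Here the regularization is fitted separately for each equation.

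## 3. THE BREAKDOWN THRESHOLD

Define

$$\nu_k=\max_{T\ne\emptyset}\frac{p(T)}{\lceil p(T)/k\rceil},\qquad r_k=m-\lceil p/k\rceil,\qquad \tau_k=\nu_k+r_k .$$

We use the same formula for $r_\nu$ when $\nu$ is real.

**Theorem 1.** *Assume (C1) and (C2), and let $\max_jp_j\le k\le n-q$.*

*(a) If $n-q-2t>\tau_k$, then the modified S-estimator, with $\nu>\nu_k$ close enough to $\nu_k$, matches GLS of size $k$ under $t$ outliers.*

*(b) If $n-q-2t\le\tau_k$, then no procedure matches GLS of size $k$ under $t$ outliers.*

*(c) If $n-q-2t<\tau_k$, then there is not even a point estimator for which all $|\hat\beta_{lj}-\beta_{lj}|/s_{lj}$ are uniformly bounded.*

*Parts (b) and (c) hold even if only the responses can be replaced.*

The threshold has a simple interpretation. Suppose that the errors satisfy $c$ exact relations involving the equations in $T$. Each observation then supplies $c$ noiseless equations for $p(T)$ coefficients, so the benchmark can exploit the relations once $kc\ge p(T)$. A feasible procedure needs $p(T)/c$ observations for the same task. It needs $r_k$ more because the relations are unknown, $r_k$ being the largest rank of $\Sigma$ at which GLS can determine all of $\beta$ exactly. Finally, each outlier costs two observations. The theorem says that this count is exact, although $\Sigma$ may have eigenvalues on arbitrarily many scales.

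Part (a) follows from a description of the estimator for any admissible $\nu$.

**Theorem 2.** *Assume (C1) and (C2). Let $\nu$ be admissible and $n-q-2t>\nu+r_\nu$. Then the infimum in Definition 2 is almost surely positive, and*

$$\frac{\|\hat\beta_j-\beta_j\|^2}{d_j(\Sigma)},\qquad\frac{d_j(\hat C)}{d_j(\Sigma)},\qquad\frac{d_j(\Sigma)}{d_j(\hat C)}$$

*are uniformly bounded. If also $\nu>\nu_k$, then the estimator matches GLS of size $k$. These conclusions remain true whenever $(X,U)$ has a joint density.*

For $k\ge p$ we have $\tau_k=p+m-1$, so the condition becomes $n-2t\ge q+p+m$. By Proposition 1, the ordinary S- and MM-estimators attain it with $n\delta=t+1/2$. In this range, no procedure tolerates more outliers than they do while keeping the GLS gain.

For $k<p$ an improvement is possible. Since $\tau_k\le k+m-1$, it suffices that $n\ge q+k+m+2t$, however large $p$ is.

## 4. FINITE-SAMPLE BEHAVIOR

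Take the full sample as the benchmark, so that $k=n-q$. Let $t^*(n)$ be the largest number of outliers under which it can be matched. By Theorem 1,

$$t^*(n)=\left\lceil\frac{n-q-\tau_{n-q}}2\right\rceil-1,$$

where a negative value means that matching is impossible even for clean data. Table 1 shows that $t^*$ is not monotone in $n$.

| $n$ | $\tau_n$ | Matching impossible at | $t^*$ on the rest of the range |
|---|---|---|---|
| 100–149 | 100 | 100 | 0 to 24 |
| 150–199 | 151 | 150, 151 | 0 to 23 |
| 200–299 | 201 | 200, 201 | 0 to 48 |
| 300 or more | 302 | 300, 301, 302 | $\lfloor(n-303)/2\rfloor$ |

*Table 1. Three equations with $p_j=100$ and $q=0$. The ordinary S-estimator does not exist for $n\le302$.*

The drops occur at the sample sizes where GLS becomes able to exploit a new kind of singularity. For a fixed benchmark, more observations never hurt.

Suppose that all $p_j$ equal $p_1$, that $m$ and $q$ are fixed, and that $p_1\to\infty$ with $n/p_1\to x>1$. Let $f_m(x)$ be the largest fraction not exceeding $x$ whose numerator is at most $m$. If $f_m(x)<x$, the formula for $t^*$ gives

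$$\frac{t^*(n)}n\longrightarrow\frac12\left(1-\frac{f_m(x)}x\right).$$

This sawtooth returns to zero at each such fraction. For $x>m$ it equals the limit of $(n-p)/(2n)$.

The windows below $n=q+p$ require fairly large blocks. If all $p_j$ equal $p_1$ and $k<p$, then $\nu_k\ge k-p_1+1$. Hence the full sample cannot be matched when $r_k\ge p_1-1$, and a smaller benchmark has to be accepted.

## 5. EXAMPLE: GRUNFELD DATA

The Grunfeld model has $n=20$ years, an intercept, and two regressors per company. The statements below concern model (1) with these dimensions.

For three companies, $\tau_{19}=8$. The full-sample GLS precision can be kept under five outliers, and by no procedure under six. The S-estimator attains five with $\delta=0.275$. With $\delta=1/2$, two replaced years suffice to destroy it. Indeed, any nine years satisfy an exact relation among the residuals, as in the proof of Proposition 1. Placing two further years on that relation makes the infimum of $|C|$ zero.

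For seven or more companies, $\tau_{19}\ge20$. No estimator then has the full-sample GLS precision for all $\Sigma$, even without outliers. The singularity reported for ten companies therefore reflects a limitation shared by all methods.

Part of the gain remains available for ten companies. We have $\tau_{11}=18$ and $\tau_{12}=20$, so with clean data one can match GLS based on 12 years, but not on 13. We also have $\tau_4=9$ and $\tau_5=11$, so with four outliers one can match GLS based on 5 years, but not on 6. The modified S-estimator attains both limits.

## 6. CONCLUSION

Under (C1) and (C2), the inequality $n-q-2t>\tau_k$ decides exactly when robust inference can keep the order of precision of GLS. Suitably tuned S- and MM-estimators are optimal in this sense for $k\ge p$, and a change of their criterion attains the threshold for every $k$.

We have not quantified the bounded factors or given a fast algorithm. Regressors shared by some but not all equations are not covered. For point estimation without standard errors, the boundary case $n-q-2t=\tau_k$ is left open.

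## APPENDIX

For $\Delta=(\Delta_1,\ldots,\Delta_m)$ write $M(\Delta)=(X_1\Delta_1,\ldots,X_m\Delta_m)$. For a set $J$ of more than $q$ rows, let $P_J$ have $|J|-q$ orthonormal rows and satisfy $P_JZ_J=0$. Suppose that the rows in $J$ are clean and that $R$ is the residual matrix of a fit with error $\Delta$ in $\beta$. Then

$$P_JR_J=P_J\big(\mathcal E_J-M(\Delta)_J\big). \tag{3}$$

For positive semidefinite $Q$, let $Q_{jj\cdot B}$ be the residual variance of coordinate $j$ given the coordinates in $B$. Like the principal minors, it is monotone in the Loewner order.

**Proof of Proposition 1.** At a feasible point of the S-problem, at most $\lfloor n\delta\rfloor$ rows have $\|e_i\|_C\ge c_0$. So some set $J$ of $q+p+m$ clean rows satisfies $R_J^\top R_J\le nc_0^2C$. The square matrices $P_J(X_J,U_J)$ are almost surely nonsingular, and (3) gives

$$C\ge\lambda_1\big(\Sigma+{\rm diag}(\|\Delta_j\|^2)\big),$$

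where $\lambda_1>0$ depends only on $(X,U)$. Since $t<n\delta$, the true coefficients with $C=\lambda_2\Sigma$ are feasible for a finite $\lambda_2$ depending only on $U$. We may therefore restrict to $|C|\le\lambda_2^m|\Sigma|$, and then

$$\lambda_1\Sigma\le C\le\lambda_3\Sigma,\qquad \|\Delta_j\|^2(\Sigma^{-1})_{jj}\le\lambda_3/\lambda_1,\qquad \lambda_3=\lambda_2^m\lambda_1^{1-m}.$$

These bounds also confine the minimization to a compact set. If $\bar x_{lj}$ is the $l$th column of $\bar X_j$, then $s_{lj}^{-2}\le(\Sigma^{-1})_{jj}\|\bar x_{lj}\|^2$. This proves the claim for the S-estimator. The MM-estimator has the same determinant and $\sum_i\rho_1(\|e_i\|_C)\le n\delta$, so the same argument applies.

If $n<q+p+m$, then almost surely each $y_j$ lies in the span of the other columns of $(Z,X,y_1,\ldots,y_m)$. This matrix thus has a null vector whose last $m$ entries $u_j$ are all nonzero. Hence some choice of coefficients gives $Ru=0$. Taking $C$ large on $u^\perp$ and letting its eigenvalue along $u$ tend to zero proves the last statement. ∎

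The proof of Theorem 2 requires three lemmas. The first gives a growth bound for $F$ that is uniform in $C$.

**Lemma 1.** *Let $\nu$ be admissible and $C$ positive definite. Then $F(C,\cdot)$ has a unique minimizer $D=D(C)$, and*

$$K(C)=D^{1/2}(C+D)^{-1}D^{1/2}$$

*has diagonal $(a_1,\ldots,a_m)$. There is $\gamma>0$, not depending on $C$, such that for all $y\in\mathbb R^m$, with $e^y={\rm diag}(e^{y_j})$,*

$$F(C,De^y)\ge\varphi(C)\exp\{\gamma(\|y\|_1-1)\}.$$

**Proof.** The expansion $|C+D|=\sum_T|C_{TT}|\prod_{j\notin T}d_j$ has positive coefficients, and $0<a_j<1$. So $\log F$ is convex and coercive in $(\log d_j)_j$. Its stationarity equations are $K_{jj}=a_j$. At a minimizer,

$$\log\frac{F(C,De^y)}{\varphi(C)}=h_K(y):=\log|I+K(e^y-I)|-\sum_ja_jy_j .$$

Let $\mathcal K$ be the closure of the set of matrices $K$ that arise. It is compact, and its members satisfy $0\le K\le I$ and have diagonal $(a_j)$. The function $h_K(y)$ is jointly continuous on $\mathcal K\times\mathbb R^m$ and convex in $y$. It vanishes together with its gradient at $y=0$, where its second derivative in direction $y$ is

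$$\frac12\sum_{j,l}K_{jl}^2(y_j-y_l)^2+\sum_j(K-K^2)_{jj}\,y_j^2 .$$

Suppose that this is zero for some $y\ne0$, and let $T$ be the set on which $y$ takes one of its nonzero values. Then $K$ has no entries between $T$ and its complement, and $K_{TT}-K_{TT}^2$ is positive semidefinite with zero diagonal. So $K_{TT}$ is a projection and its trace $p(T)/\nu$ is an integer, contrary to admissibility.

Thus $h_K(y)>0$ for $y\neq0$, which gives uniqueness. Let $\gamma>0$ be the minimum of $h_K(y)$ over $K\in\mathcal K$ and $\|y\|_1=1$. By convexity, $h_K(y)\ge\gamma\|y\|_1$ whenever $\|y\|_1\ge1$. ∎

The second lemma uses two theorems of Edmonds (1965a,b) on a finite family of vectors of rank $c$.

- The family splits into $N$ linearly independent subfamilies if and only if every subfamily of rank $h$ has at most $Nh$ members.
- The family contains $N$ disjoint bases if and only if every subfamily of rank $h$ omits at least $N(c-h)$ members.

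**Lemma 2.** *Let $v_1,\ldots,v_m$ span $\mathbb R^c$, and let ${\rm rk}(A)$ be the rank of $\{v_j:j\in A\}$. For $N\times p_j$ matrices $H_j$, where $p_j=0$ is allowed, consider the map*

$$\Delta\mapsto\sum_jH_j\Delta_jv_j^\top\in\mathbb R^{N\times c}.$$

*For Lebesgue almost all $(H_j)$, this map is*

*(i) one-to-one if $p(A)\le N\,{\rm rk}(A)$ for all $A$;*

*(ii) onto if $p(A)\ge N(c-{\rm rk}(A^c))$ for all $A$.*

**Proof.** Attach a copy of $v_j$ to each column of $H_j$. It suffices to check Edmonds' conditions on subfamilies made of whole blocks, where they are the stated conditions. We obtain a partition into $N$ independent subfamilies in case (i), and $N$ disjoint bases in case (ii). Set each column in the $i$th subfamily equal to the $i$th unit vector, and set any unused columns to zero. The map then has the asserted property. A maximal minor is therefore a nonzero polynomial in $(H_j)$. ∎

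**Lemma 3.** *If $\nu>\nu_k$ is admissible, then $d_j(\Sigma)/s_{lj}^2$ is uniformly bounded.*

**Proof.** It suffices to show that every sequence $\Sigma_i$ has a subsequence along which the ratio is almost surely bounded. Pass to a subsequence along which $K_i=K(\Sigma_i)$ and its ordered orthonormal eigenvectors converge. Let $c$ be the multiplicity of the eigenvalue 1 of the limit $K$. Let $W_i\to W$ be the $m\times c$ matrices of the $c$ leading eigenvectors, and let $v_j^\top$ be the rows of $W$. The matrices

$$G_i=D(\Sigma_i)^{1/2}\Sigma_i^{-1}D(\Sigma_i)^{1/2}=K_i(I-K_i)^{-1}$$

stay bounded on the orthogonal complement of the columns of $W_i$.

For nonempty $A$, the vectors in the column space of $W$ that are supported on $A$ form a space of dimension $c-{\rm rk}(A^c)$. They are fixed by $K$, so

$$c-{\rm rk}(A^c)\le{\rm tr}\,K_{AA}=p(A)/\nu<\lceil p(A)/k\rceil .$$

The left side is an integer, and hence $k(c-{\rm rk}(A^c))\le p(A)-1$.

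Write $\bar M(z)=(\bar X_1z_1,\ldots,\bar X_mz_m)$. By Lemma 2(ii), the map $z\mapsto\bar M(z)W$ is almost surely onto, even after the coordinate $z_{lj}$ is deleted. Surjectivity is an open condition. So for large $i$ there are bounded vectors $z^{(i)}$ with $z^{(i)}_{lj}=1$ and $\bar M(z^{(i)})W_i=0$.

Let $\Delta$ have blocks $\Delta_h=d_h(\Sigma_i)^{1/2}z_h^{(i)}$. Then

$$\Delta^\top V^{-1}\Delta={\rm tr}\big(\bar M(z^{(i)})G_i\bar M(z^{(i)})^\top\big)$$

is bounded. The Cauchy–Schwarz inequality gives $d_j(\Sigma_i)=\Delta_{lj}^2\le s_{lj}^2\,\Delta^\top V^{-1}\Delta$. ∎

**Proof of Theorem 2.** All exceptional events below are sets of values of $(X,U)$ that do not depend on the contamination. By absolute continuity, we may therefore assume that $X$ and $U$ have independent standard normal entries.

Put $r=r_\nu$, $N=n-q-2t$ and $\mu=N-r$, so that $\mu>\nu$. Fix $\lambda$ and work on the event $\Omega_\lambda=\{\|X\|_F^2+\|U\|_F^2\le\lambda\}$. Constants $L_1,L_2,\ldots$ may depend on $\lambda$, $\nu$, $\rho_0$ and the dimensions, but not on the parameters or the contamination.

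*Step 1: reduction to clean rows.* On $\Omega_\lambda$, the true coefficients with $C=L_1\Sigma$ satisfy (2). Since $\varphi$ is homogeneous, the infimum is at most $L_2\varphi(\Sigma)$.

Fix $\kappa>0$ and consider any point satisfying (2) and $\varphi(C)\le\kappa\varphi(\Sigma)$. Let $\Delta$ be its error in $\beta$. At most $t$ rows have $\|e_i\|_C\ge c_0$, so some set $J$ of $n-2t$ clean rows satisfies

$$R_J^\top R_J\le nc_0^2C. \tag{4}$$

*Step 2: choice of $r$ equations.* Put $D=D(C)$, $Q=C+D$ and $G=D^{-1/2}QD^{-1/2}$. Then $G\ge I$ and $G^{-1}=K(C)$. The eigenvalues of $K(C)$ lie in $(0,1)$ and sum to $p/\nu$. Its $\lceil p/\nu\rceil$th largest eigenvalue is therefore at least $(p/\nu-\lfloor p/\nu\rfloor)/m>0$. So the eigenvalues $g_1\ge\cdots\ge g_m$ of $G$ satisfy $g_{r+1}\le L_3$.

Choose a set $B$ of size $r$ that maximizes $|G_{BB}|$. The principal minors of order $r$ sum to at least $g_1\cdots g_r$, so $g_1\cdots g_r\le2^m|G_{BB}|$. By interlacing, every principal minor of order $r+1$ is at most $g_1\cdots g_{r+1}$. Hence $G_{jj\cdot B}\le2^mL_3$ for $j\notin B$. Also $|G|\ge|G_{BB}|$, because $G\ge I$. In terms of $Q$,

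$$Q_{jj\cdot B}\le2^mL_3d_j\quad(j\notin B),\qquad |Q_{BB}|\prod_{j\notin B}d_j\le|Q|\le\kappa\varphi(\Sigma)\prod_jd_j^{a_j}. \tag{5}$$

*Step 3: discretization.* Choose integers $\ell_j$ with $u_j:=2^{\ell_j}d_j(\Sigma)\in[d_j,2d_j)$. Choose $z_j\in\mathbb Z^{p_j}\setminus\{0\}$ such that $\Delta_j'=u_j^{1/2}z_j$ satisfies $\|\Delta_j-\Delta_j'\|^2\le p_ju_j$.

Put $R'=P_J(\mathcal E_J-M(\Delta')_J)$ and $A=R'^\top R'$. On $\Omega_\lambda$ we have $M(\Delta-\Delta')^\top M(\Delta-\Delta')\le2\lambda pD$. With (3) and (4), this gives $A\le L_4Q$. Thus (5) implies

$$A_{jj\cdot B}\le L_5u_j\quad(j\notin B),\qquad |A_{BB}|\prod_{j\notin B}u_j\le L_5\kappa\varphi(\Sigma)\prod_ju_j^{a_j}. \tag{6}$$

For fixed $(J,B,\ell,z)$, condition (6) is an event that involves only the clean data.

*Step 4: the probability of (6).* The $N$ rows of $R'$ are independent $\mathcal N(0,S)$, where $S=\Sigma+{\rm diag}(u_j\|z_j\|^2)$. Condition on the columns in $B$ and project the other columns onto the orthogonal complement of their span. This leaves $\mu$ independent centered normal rows whose covariance has determinant $|S|/|S_{BB}|$. Bounding their density by its maximum, the first part of (6) has conditional probability at most

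$$L_6\Big(\frac{|S_{BB}|}{|S|}\prod_{j\notin B}u_j\Big)^{\mu/2}.$$

The second part depends only on the columns in $B$. The ratio $|A_{BB}|/|S_{BB}|$ is a product of $r$ independent chi-squared variables, each with at least $\mu+1$ degrees of freedom. It therefore has a finite moment of order $-\mu/2$. Applying Markov's inequality and multiplying the two bounds, we find that (6) has probability at most

$$L_7\Big(\frac{\kappa\varphi(\Sigma)\prod_ju_j^{a_j}}{|S|}\Big)^{\mu/2}.$$

Now $|S|=F\big(\Sigma,{\rm diag}(u_j\|z_j\|^2)\big)\prod_j(u_j\|z_j\|^2)^{a_j}$. By Lemma 1, the probability is at most

$$L_8\,\kappa^{\mu/2}\prod_j\|z_j\|^{-\mu a_j}\exp\Big\{-\frac{\gamma\mu}2\big|\log\big(2^{\ell_j}\|z_j\|^2\big)\big|\Big\}. \tag{7}$$

*Step 5: summation.* The bound (7) does not depend on $\Sigma$. Its sum over $\ell_j$ is bounded uniformly in $z_j$. The remaining sum over $z_j$ converges because $\mu a_j=p_j\mu/\nu>p_j$. There are finitely many pairs $(J,B)$.

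Letting $\kappa\to0$ shows that the infimum is almost surely positive on $\Omega_\lambda$. Next take $\kappa=2L_2$, so that Steps 1–3 apply to the estimator. The tail of the convergent series shows that its indices $(\ell,z)$ are uniformly bounded on $\Omega_\lambda$. Letting $\lambda\to\infty$ gives the three asserted bounds. The statement on matching follows from Lemma 3. ∎

**Proof of Theorem 1.** For (a), note that $\max_jp_j\le\nu_k\le k$ and

$$\lceil p/k\rceil-1<p/\nu_k\le\lceil p/k\rceil .$$

Every $\nu>\nu_k$ close enough to $\nu_k$ is therefore admissible, has $r_\nu=r_k$, and satisfies $\nu+r_\nu<n-q-2t$. Theorem 2 applies.

For (b) and (c) we construct two samples that share $n-2t$ rows. This is the usual device for breakdown bounds (Donoho and Huber, 1983), applied here to randomly drawn parameters.

*Step 1: choice of $T$.* Put $r=r_k$. Split the rows into sets $J,J_0,J_1$ with $|J|=\max(n-2t,0)$ and $|J_0|,|J_1|\le t$. Let $N=\max(|J|-q-r,0)$.

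If $p_j>N$ for some $j$, take $T=\{j\}$. Otherwise let $T$ attain the maximum that defines $\nu_k$. Put $c=\lceil p(T)/k\rceil$. Then

$$p(T)\ge cN\ \text{ in case (b)},\qquad p(T)\ge cN+1\ \text{ in case (c)}. \tag{8}$$

Moreover, either $T$ is a singleton or all $p_j\le N$. Fix one coefficient $\beta_{lj}$ with $j\in T$.

*Step 2: two random models.* Choose $T_1\subset T$ of size $c$ and $T_2\subset T^c$ of size $\lceil p/k\rceil-c$. This is possible because every $p_j\le k$. Let $B$ consist of the other $r$ equations.

The coefficients of the equations outside $T$ are zero. The coefficients of the equations in $T$, and the entries of two matrices $\Gamma_1,\Gamma_2$, are independent standard normal and independent of $X$. The errors $\mathcal E_B$ are independent standard normal, and $\mathcal E_{T_2}=\mathcal E_{B\setminus T}\Gamma_2$. The two models differ as follows.

- In model 0, $\mathcal E_{T_1}=\mathcal E_B\Gamma_1$.
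- In model 1, $\mathcal E_{T_1}$ is standard normal and independent of everything else.

Write $\theta_i$ for the parameters of model $i$ and $\Sigma_i$ for its error covariance. In Step 5 we add independent $\mathcal N(0,\eta^2)$ noise to all responses, so that the covariance $\Sigma_i+\eta^2I$ satisfies (C2).

*Step 3: GLS becomes exact in model 0.* The $\lceil p/k\rceil$ error relations of model 0 form the columns of a matrix $W$ with $\Sigma_0W=0$. Denote its rows by $v_h^\top$. Almost surely, the rows indexed by $T$ are in general position in a $c$-dimensional coordinate subspace. Those indexed by $T_2$ are the remaining coordinate vectors, and the others are generic. Hence

$${\rm rk}(A)=\min\big\{\lceil p/k\rceil,\ \min(c,|A\cap T|)+|A\setminus T|\big\}\ge p(A)/k .$$

By Lemma 2(i), the map $\Delta\mapsto\bar M(\Delta)W$ is almost surely one-to-one. The matrix $(\Sigma_0+\eta^2I)^{-1}$ is at least $\eta^{-2}$ times the projection onto the columns of $W$. It follows that $s_{lj}\to0$ almost surely as $\eta\to0$.

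*Step 4: the rows in $J$.* Let $Y$ be the response matrix before noise is added, and put $\mathcal D=(X,\Gamma_2,Y_J)$. The variables $(X,\Gamma_2,Y_{J,T^c})$ have the same law in both models. Given them, $Y_{J,T}$ has a positive density in model 1. We show that it also has a density in model 0.

In model 0, $Y_{J,T}$ is a polynomial function of $(\alpha_T,\beta_T,\Gamma_1,\mathcal E_{J,B\cap T})$. These variables have a density, so it suffices to show that the differential is almost surely onto.

Let $W_1$ be the submatrix of $W$ with rows in $T$ and columns belonging to the relations for $T_1$. Varying $\mathcal E_{J,B\cap T}$ produces all directions $H$ with $HW_1=0$. It remains to produce all values of $HW_1\in\mathbb R^{|J|\times c}$. Varying $\alpha_{T_1}$ and $\Gamma_1$ produces all matrices with columns in the span of $(Z_J,\mathcal E_{J,B})$. This span has codimension $N$ and is independent of $X$.

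Modulo this span, varying $\beta_T$ gives the map of Lemma 2 with $N$ rows and with the rows of $W_1$ as vectors. For $A\subset T$ with $|T\setminus A|<c$, Step 1 gives

$$p(A)=p(T)-p(T\setminus A)\ge N(c-|T\setminus A|).$$

For the other $A$, the condition of Lemma 2(ii) is trivial. So the differential is onto, and the law of $\mathcal D$ in model 0 is absolutely continuous with respect to its law in model 1.

In case (c), the extra unit in (8) allows the same argument with $\beta_{lj}$ held fixed. Then $(\beta_{lj},Y_{J,T})$ has a joint conditional density in model 0, so $\beta_{lj}$ has a density given $\mathcal D$. In model 1, the conditional law of $\beta_{lj}$ given $\mathcal D$ is a nondegenerate normal law in both cases.

*Step 5: coupling.* Define probability measures $\mathbb P_0$ and $\mathbb P_1$ as follows. Under $\mathbb P_i$, draw $\mathcal D$ from model $i$. The remaining operations are the same under both measures.

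1. Given $\mathcal D$, draw $\theta_0$ and $\theta_1$ independently from their conditional laws in models 0 and 1. Use the prior given $\Gamma_2$ where a conditional law is undefined.
2. Generate the responses in $J_0$ from $\theta_0$ and those in $J_1$ from $\theta_1$.
3. Add $\eta$ times an independent standard normal matrix to the responses.

By Step 4, $\mathbb P_0\ll\mathbb P_1$, with a density that does not depend on $\eta$. Under $\mathbb P_i$ and given $\theta_i$, the rows in $J\cup J_i$ are clean rows from model (1) with covariance $\Sigma_i+\eta^2I$. The data are thus a $t$-contaminated sample in which only responses have been replaced.

Let $\beta_{lj}^{(i)}$ be the coefficient in $\theta_i$, and suppose that a procedure matches GLS. By Step 3, $\hat s_{lj}\to0$ and $\hat\beta_{lj}\to\beta_{lj}^{(0)}$ in $\mathbb P_0$-probability as $\eta\to0$. The ratio $|\hat\beta_{lj}-\beta_{lj}^{(1)}|/\hat s_{lj}$ is bounded in $\mathbb P_1$-probability uniformly in $\eta$, and hence also in $\mathbb P_0$-probability. Therefore $\beta_{lj}^{(0)}=\beta_{lj}^{(1)}$ almost surely under $\mathbb P_0$. This is impossible, because the two are conditionally independent given $\mathcal D$ and the second has a conditional density. This proves (b).

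For (c), repeat the construction with model 0 in both roles, so that $\mathbb P_0=\mathbb P_1$. If $|\hat\beta_{lj}-\beta_{lj}|/s_{lj}$ were uniformly bounded, Step 3 would force $\hat\beta_{lj}$ to converge in probability to both $\beta_{lj}^{(0)}$ and $\beta_{lj}^{(1)}$. By Step 4, these are conditionally independent draws from a density, so they differ almost surely. ∎
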